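# The ambiguity of a mergegram and the limit of its improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mergegram is a stable planar diagram that determines any single-linkage dendrogram in general position. This paper measures how much it forgets in the worst case and how far this loss can be reduced. Up to exponential factors, one 0D persistence diagram can come from $n!$ dendrograms of $n$-point clouds. We prove that the corresponding maximum for the mergegram is $(n!)^{2/3}$, again up to exponential factors. A stable extension with $O(n\log^2 n)$ dots lowers the bound to $(n!)^{1/2+o(1)}$, also under noise. At any fixed positive tolerance and a fine enough resolution, the exponent $1/2$ is optimal among all continuous planar diagrams whose finite coordinates are at most a constant times the largest merge scale. This lower bound allows any finite number of dots.

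## 1 Introduction: what a mergegram forgets and overview of the results

Elkin and Kurlin [8] represent a dendrogram by its *mergegram* $\mathrm{MG}$, which has one dot (birth, death) for every cluster. The mergegram is stronger than 0D persistence and is equally stable. It even determines the dendrogram when all mergers happen at different scales [9]. Noise, however, makes close scales indistinguishable from equal ones, so the worst case matters.

**Example 1.1.** Grow balls of a radius $s$ around the points of the clouds
$$A=\{0,2,6,12,20,24\},\qquad B=\{0,2,6,14,18,24\}$$
in the line. The table lists the clusters born at each scale.

| scale $s$ | new clusters of $A$ | new clusters of $B$ |
|---|---|---|
| 1 | $\{0,2\}$ | $\{0,2\}$ |
| 2 | $\{0,2,6\}$, $\{20,24\}$ | $\{0,2,6\}$, $\{14,18\}$ |
| 3 | $\{0,2,6,12\}$ | $\{14,18,24\}$ |
| 4 | $A$ | $B$ |

Both mergegrams consist of the dot $(0,1)$ taken twice, the dot $(0,2)$ taken three times, and the dots $(0,3),(1,2),(2,3),(2,4),(3,4),(4,\infty)$. The dendrograms differ, because the cluster sizes at $s=3$ are $4+2$ and $3+3$.

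The *ambiguity* of a diagram counts the dendrograms that it confuses, see Definition 3.5. To include noise, we bound all merge scales by a *resolution* $L$. We then count dendrograms that are at least 1 apart, while their diagrams agree within a *tolerance* $\delta\in[0,1]$.

The contributions are as follows.

- Theorem 6.3 finds the ambiguity of the mergegram for every $L\ge\log n$. Up to a factor $2^{O(n)}$, it equals $\min\{L,(nL)^{1/3},n^{2/3}\}^n$. The lower bound uses integer clouds in the line with exactly equal mergegrams.
- Corollary 6.4 shows that the largest number of dendrograms with one mergegram is $(n!)^{2/3}2^{\pm O(n)}$. For each fixed $j$, a stable extension $\mathrm{MG}_j$ of linear size has the exact exponent $\frac{j+1}{2j+1}$.
- Theorems 4.4 and 5.3 give one stable diagram $\mathrm{MG}_*$, defined for clouds of all sizes. It has $O(n\log^2n)$ dots and ambiguity at most $2^{O(n)}(n\log n)^{n/2}$.
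- Theorem 7.4 shows that the improvement stops at the exponent $1/2$. Fix $\delta>0$ and let $L\ge\sqrt n$. Any continuous planar diagram whose finite coordinates are at most a constant times the largest merge scale has ambiguity at least $2^{-O(n)}(n/\log n)^{n/2}$.

## 2 Related work on mergegrams and inverse problems of persistence

The mergegram was introduced in [8], where two 4-point clouds separate it from 0D persistence. The sequel [9] gives the details of stability and reconstructs dendrograms in general position [9, Theorem 4.6]. Dłotko, Senge and Stefanou [7] extend the mergegram to filtrations and phylogenetic networks. We are not aware of earlier estimates for the number of dendrograms with a given mergegram.

The analogous question for persistence is well studied. Curry [5] and Kanari, Garin and Hess [11] count the merge trees that realize a generic barcode. Other fibers of persistence are described in [1, 13].

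The partition lattice on $n$ points has $n!(n-1)!/2^{n-1}$ maximal chains, see [6]. Hence at least $(n-1)!/2^{n-1}$ unlabelled dendrograms have the merge scales $1,\dots,n-1$ and share one 0D persistence diagram. Conversely, at most $4^nn^n$ dendrograms have any given merge scales. So 0D persistence has the ambiguity exponent 1.

Several of our tools come from earlier work.

- Carlsson and Mémoli [3] compare dendrograms as ultrametric spaces.
- The interpolation in Theorem 4.4 follows the vineyard proof of stability [4].
- Tent functions on diagrams appear in [15].
- The universal lower bound uses Gromov's waist inequality [10], transported to a cube as in Klartag [12]. Lui et al. [14] previously used waist inequalities to limit the precision of continuous dimension reduction.

## 3 Dendrograms, diagrams and the ambiguity of a summary

A *cloud* is a non-empty finite subset of a metric space. Logarithms have base 2. For $n\ge2$, the symbol $2^{\pm O(n)}$ denotes a factor between $C^{-n}$ and $C^n$ for a constant $C$.

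**Definition 3.1** (dendrogram and mergegram). For a cloud $A$ and a scale $s\ge0$, two points lie in one *cluster* of the partition $\Delta(A;s)$ if they are joined by a chain in $A$ with steps at most $2s$. So $s$ is a radius, as in the examples of [8]. These partitions form the *dendrogram* of $A$.

Let $u_A(a,a')$ be the least scale at which $a,a'$ lie in one cluster. The positive values of $u_A$ are the *merge scales*, and the maximum of $u_A$ is the *height* of $A$. Two dendrograms are *isomorphic* if the ultrametric spaces $(A,u_A)$ and $(B,u_B)$ are isometric.

The *mergegram* $\mathrm{MG}(A)$ has one dot $(b,d)$ for every set that is a cluster exactly at the scales $s\in[b,d)$. ∎

**Definition 3.2** (dendrogram distance DD). A *correspondence* is a subset $\mathcal R\subset A\times B$ that projects onto both factors. Set
$$\mathrm{DD}(A,B)=\min_{\mathcal R}\ \max_{(a,b),(a',b')\in\mathcal R}|u_A(a,a')-u_B(b,b')|.$$
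This is twice the Gromov–Hausdorff distance between the ultrametric spaces. ∎

The distance DD vanishes exactly for isomorphic dendrograms. Hence non-isomorphic dendrograms with integer merge scales are at least 1 apart. The next two facts are standard.

**Lemma 3.3** (clouds and trees).

(a) Clouds $A,B$ in one metric space satisfy $\mathrm{DD}(A,B)\le \mathrm{HD}(A,B)$, where HD is the Hausdorff distance.

(b) Let the internal nodes of a rooted plane tree have positive heights that increase towards the root. Put its leaves in $\mathbb R$ in their order, so that every gap is twice the height of the lowest common ancestor of the two neighbours. In the resulting cloud $A$, the value $u_A(a,a')$ for $a\ne a'$ is the height of the lowest common ancestor of $a,a'$.

*Proof.* (a) Let $\mathcal R$ consist of all pairs at a distance at most $\mathrm{HD}(A,B)$. It turns a chain with steps at most $2s$ into a chain with steps at most $2s+2\mathrm{HD}(A,B)$, in either direction.

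(b) Both numbers equal half of the largest gap between $a$ and $a'$. □

**Definition 3.4** (diagrams and bottleneck distance BD). A *diagram* is a finite multiset of dots $(b,d)$ with $0\le b<d\le\infty$. Pairs with $b=d$ are always dropped. The distance $\mathrm{BD}$ is the least $\delta$ that admits a partial matching such that

- matched dots are $\delta$-close in both coordinates, where $\infty$ is close only to itself;
- all unmatched dots have $d-b\le2\delta$.

A *summary* $F$ is any rule that assigns diagrams to clouds. ∎

**Definition 3.5** (ambiguity). Let $L\ge1$ and $0\le\delta\le1$. The *ambiguity* $\mathrm{Amb}_\delta(F;n,L)$ is the largest size of a family of $n$-point clouds of height at most $L$ in which any two members satisfy
$$\mathrm{DD}(A,B)\ge1\quad\text{and}\quad \mathrm{BD}(F(A),F(B))\le\delta .$$
The *exact ambiguity* $\mathrm{Amb}(F;n)$ is the largest number of non-isomorphic dendrograms of $n$-point clouds that have one value of $F$. ∎

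The ambiguity is finite, as the proof of Lemma 5.2 will show. Any finite family of non-isomorphic dendrograms can be rescaled so that its members are at least 1 apart. So every summary that commutes with rescaling satisfies
$$\mathrm{Amb}(F;n)=\sup_L\mathrm{Amb}_0(F;n,L).\tag{1}$$

## 4 Extended mergegrams and their stability

Let $w$ be a non-negative weight on the unordered pairs of a finite set $X$. Let $\Delta_w(s)$ be the partition into the components of the graph formed by all pairs of weight at most $s$. For a cloud, $w$ is half of the distance.

Process the pairs in an order of non-decreasing weight, as in Kruskal's algorithm. Whenever a pair joins two components, create a node $v$ whose children are these components. Call $v$ a *merger*, and let its height $h(v)$ be the weight of the pair.

The result is a *history*: a binary tree with $|X|-1$ mergers, which are linearly ordered from early to late. If some weights are equal, the history may not be unique.

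**Definition 4.1** (list diagram $M_i$). Fix a history and an integer $i\ge1$. Give every leaf a list of $i$ *dummies*, which have height 0 and count as earlier than all mergers.

At a merger $v$, combine the lists of both children, add $v$ and keep the $i$ latest entries. Every other entry $x$ is *discarded at* $v$ and gives the pair $(h(x),h(v))$. Every entry $x$ in the list of the root gives the pair $(h(x),\infty)$. These pairs form the diagram $M_i$. ∎

The list of a node consists of the $i$ latest mergers in its subtree, padded by dummies. For $n$ points, $M_i$ has fewer than $(i+1)n$ dots. Fewer than $2n$ of them are distinct, because the mergers give $n-1$ pairs and the dummies give at most $n$ different pairs.

**Lemma 4.2** (independence of a history). For $0\le s\le t<\infty$, the number of dots of $M_i$ with $b\le s$ and $d>t$ equals
$$\sum_{C\in\Delta_w(t)}\max\{0,\ i+1-N_s(C)\},$$
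where $N_s(C)$ is the number of clusters of $\Delta_w(s)$ inside $C$. Hence $M_i$ does not depend on the history, and $M_1=\mathrm{MG}$.

*Proof.* Stop after all mergers of height at most $t$. The dots in question come from the entries of height at most $s$ in the current lists. There is one such list for each $C\in\Delta_w(t)$.

Exactly $N_s(C)-1$ mergers inside $C$ are higher than $s$, and they are the latest ones. They leave $\max\{0,i+1-N_s(C)\}$ places in the list.

These counts determine a diagram by inclusion–exclusion. For $i=1$, the sum counts the sets that are clusters at both scales $s$ and $t$, as does the mergegram. □

**Definition 4.3** (extended mergegrams). For $j\ge1$, let $\mathrm{MG}_j$ be the union of the multisets $M_1,\dots,M_j$. In particular, $\mathrm{MG}_1=\mathrm{MG}$.

Let $H_k$ be the least scale $s\ge0$ at which there are at most $k$ clusters. To *cut* a diagram at $H$ is to replace every coordinate $x$, including $\infty$, by $\min\{x,H\}$. Let $\mathrm{MG}_*$ be the union of $M_1$ and the diagrams $M_i$ cut at $H_{2^i}$ for all $i\ge2$. ∎

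If $2^i\ge n$, then $H_{2^i}=0$ and the cut diagram is empty. So $\mathrm{MG}_*$ has $O(n\log^2n)$ dots, of which at most $2n\log n$ are distinct. Two lists are combined in time $O(i)$. Hence $\mathrm{MG}_*$ is computed from a Minimum Spanning Tree in time $O(n\log^2n)$.

**Theorem 4.4** (stability of extended mergegrams). Let $F$ be $\mathrm{MG}_j$ or $\mathrm{MG}_*$. Any clouds $A,B$, possibly of different sizes, satisfy $\mathrm{BD}(F(A),F(B))\le \mathrm{DD}(A,B)$. For clouds in one metric space, this bound is at most $\mathrm{HD}(A,B)$.

*Proof.* Take an optimal correspondence $\mathcal R$ and set $D=\mathrm{DD}(A,B)$. Pull $u_A$ and $u_B$ back to weights $w_0$ and $w_1$ on pairs of elements of $\mathcal R$. The partitions of $w_0$ and $w_1$ are the preimages of those of $A$ and $B$. By Lemma 4.2 we get $F(w_0)=F(A)$ and $F(w_1)=F(B)$.

Set $w_t=(1-t)w_0+tw_1$. Split $[0,1]$ into finitely many closed intervals, each admitting one order of pairs that is non-decreasing for all its weights $w_t$. On such an interval the history and all lists stay fixed.

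Every height $h(v)$ is then the weight of a fixed pair, so it changes at a speed at most $D$. The same is true for $H_k$, which is the height of the $k$-th latest merger, or 0 if there is no such merger.

Hence all recorded pairs, cut or not, move at a speed at most $D$. This gives $\mathrm{BD}(F(w_t),F(w_{t'}))\le|t-t'|D$ on each interval. The triangle inequality and Lemma 3.3(a) finish the proof. □

## 5 Pairs of mergers bound the ambiguity from above

Choosing one of $O(n)$ known dots specifies the heights of two mergers at once. We therefore look for many disjoint pairs of mergers that appear as dots.

**Lemma 5.1** (pairing of mergers). Let $j\ge1$. In any history with $n\ge2$ leaves, one can select at least $\frac{j(n-2)}{2j+1}$ disjoint pairs of mergers $(x,v)$ such that $x$ is discarded at $v$ for some list length $i\le j$. Over all histories with a given plane binary tree, at most $4^n$ different selections occur.

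*Proof.* The *rank* of a merger $x$ in a subtree is one plus the number of later mergers in that subtree. The rank strictly increases when we pass to the subtree of the parent. So if $x$ has rank $i$ at a child of $v$, then $x$ is discarded at $v$ for the list length $i$.

Move up the tree and keep at each node at most one *waiting* merger, whose rank is at most $j$. Nothing waits at a leaf. At a merger $v$, there are three cases.

1. If nothing waits at the children, then $v$ starts waiting.
2. If exactly one merger $x$ waits there, select the pair $(x,v)$.
3. If two mergers $x,y$ wait there and $x$ is earlier, select $(x,v)$. Then $y$ keeps waiting if its rank at $v$ is at most $j$. Otherwise $y$ is *abandoned*.

For a node $c$, let $\pi(c)$ be the number of pairs selected in its subtree minus $j$ times the number of mergers abandoned there. We claim that $\pi(c)\ge0$, and that $\pi(c)\ge\rho-1$ if a merger of rank $\rho$ waits at $c$. The claim holds at the leaves and is preserved in cases 1 and 2.

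In case 3, let $x,y$ have ranks $\rho_x,\rho_y$ at the children $c,c'$. Any merger later than $y$ is also later than $x$. So the rank $\rho$ of $y$ at $v$ satisfies
$$\rho-1\le(\rho_x-1)+(\rho_y-1)+1\le\pi(c)+\pi(c')+1 .$$
If $y$ keeps waiting, the right-hand side equals $\pi(v)$. If $y$ is abandoned, then $\rho-1\ge j$, and so $\pi(v)=\pi(c)+\pi(c')+1-j\ge0$. The claim follows.

If $p$ pairs are selected in total, at most $p/j$ mergers are abandoned and at most one is still waiting. Hence $n-1\le2p+p/j+1$, which is the required bound. Finally, the selection is determined by the tree and two binary decisions at each node of case 3. □

**Lemma 5.2** (decoding of heights). Let a summary $F$ satisfy the following conditions for every $n$-point cloud $A$.

- The diagram $F(A)$ contains all dots of $\mathrm{MG}(A)$ and has at most $N$ distinct dots.
- In some history of $A$, at least $p$ pairs $(x,v)$ from one selection of Lemma 5.1 satisfy $h(x)=h(v)$ or $(h(x),h(v))\in F(A)$.

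Then $\mathrm{Amb}_1(F;n,L)\le2^{O(n)}N^p\min\{L,N\}^{n-1-2p}$, with an absolute constant in $O(n)$.

*Proof.* Take a family as in Definition 3.5, and let $E$ be the diagram of one fixed member. For every member, fix a history, drawn as a plane tree, and exactly $p$ pairs as above.

Two clouds with the same tree and the same integer parts $\lfloor h(v)\rfloor$ have $\mathrm{DD}<1$. So it suffices to count the possible trees and integer parts. In particular, the ambiguity of any summary is at most $4^n(L+1)^n$.

Call a pair of heights *long* if they differ by more than 2, and *short* otherwise. Every long dot of $F(A)$ is 1-close to a dot of $E$. So its pair of integer parts belongs to a fixed set of size at most $9N$. The integer part of its death belongs to a fixed set of size at most $3N$.

First record the tree, the $p$ pairs, and which of them are long. There are at most $4^n\cdot4^n\cdot3^n$ possibilities. Next record the integer parts for all long pairs, with at most $9N$ possibilities for each pair.

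Now treat the remaining mergers $v$ from the leaves upwards. If $v$ is the upper merger of a short pair, the lower merger is already known and leaves at most 3 values for $\lfloor h(v)\rfloor$.

Otherwise take a child $c$ of $v$, with $h(c)=0$ for a leaf. If $(h(c),h(v))$ is short, the known value $\lfloor h(c)\rfloor$ leaves at most 3 possibilities. If it is long, it is a dot of $M_1=\mathrm{MG}(A)$, which leaves at most $3N$ possibilities. So $\lfloor h(v)\rfloor$ takes at most $\min\{L+1,3N+3\}\le6\min\{L,N\}$ values.

Altogether each of the $p$ pairs contributes a factor at most $18N$. Each of the other $n-1-2p$ mergers contributes at most $6\min\{L,N\}$. □

For $j\ge1$, define
$$\beta_j(n,L)=\min\Big\{L,\ (n^jL)^{\frac1{2j+1}},\ n^{\frac{j+1}{2j+1}}\Big\}.$$
The three terms give the minimum for $L\le\sqrt n$, for $\sqrt n\le L\le n$, and for $L\ge n$, respectively.

**Theorem 5.3** (upper bounds on ambiguity). For $L\ge1$ and $0\le\delta\le1$,
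$$\mathrm{Amb}_\delta(\mathrm{MG}_j;n,L)\le2^{O(n)}\beta_j(n,L)^n,$$
$$\mathrm{Amb}_\delta(\mathrm{MG}_*;n,L)\le2^{O(n)}\min\{L,\sqrt{n\log n}\}^n .$$
The first implied constant depends only on $j$, and the second is absolute.

*Proof.* The ambiguity is non-decreasing in $\delta$, so let $\delta=1$. Lemma 5.2 with $p=0$ gives the bound $2^{O(n)}\min\{L,N\}^n$ in both cases. This settles the term $L$ and all bounded $n$.

For $\mathrm{MG}_j$, apply Lemma 5.2 with $N=2jn$ and $p=\lceil j(n-2)/(2j+1)\rceil$. The result is $2^{O(n)}\big(n^j\min\{L,n\}\big)^{n/(2j+1)}$, which gives the other two terms of $\beta_j$.

For $\mathrm{MG}_*$, take $N=2n\log n$ and use Lemma 5.1 with $j=\lfloor\frac12\log n\rfloor$. If a selected pair $(x,v)$ has $h(v)\le H_{2^j}$, then no cut at $H_{2^i}$ with $i\le j$ changes its dot. Fewer than $2^j\le\sqrt n$ mergers are higher than $H_{2^j}$.

So Lemma 5.2 applies with $p\ge n/2-O(n/\log n)$. Since $N^{O(n/\log n)}=2^{O(n)}$, it gives the bound $2^{O(n)}N^{n-p}\le2^{O(n)}N^{n/2}$. □

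## 6 The ambiguity exponent of the mergegram is two thirds

The matching examples have many *light* nodes, no two of which form a dot. Light nodes will take many different heights. The remaining *heavy* nodes will take few heights, which hides how the light nodes are connected.

In this section $j\ge1$ is fixed, implied constants may depend on $j$, and $n$ is large in terms of $j$.

**Definition 6.1** (template tree and its clouds). Let $\log n\le\ell\le n$.

*The tree.* Let $T_0$ be one leaf. To build $T_g$, take $j+1$ copies of $T_{g-1}$ and join each copy with a new leaf at a *light* node of type $(g,0)$. Then join the resulting $j+1$ trees one after another at $j$ *heavy* nodes of types $(g,1),\dots,(g,j)$. These $2j+1$ new nodes $v$ have the *generation* $g(v)=g$. The tree $T_g$ has $n_g=(j+1)(n_{g-1}+1)\ge2^g$ leaves.

Let $G$ be the least index with $n_G\ge\log n$. Then $n_G=O(\log n)$ and $G\le1+\log\log n$. The *template* consists of $q=\lfloor n/n_G\rfloor$ copies of $T_G$ and $n-qn_G$ further leaves, all attached to one root. Let $V$ be the set of its internal nodes other than the root.

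*The heights.* Give each type $(g,r)$ a *band* of
$$\ell_g=\Big\lfloor\frac{\ell}{2(j+1)g^2}\Big\rfloor$$
consecutive integers. Place the bands one after another, starting from 1, in the lexicographic order of types. They use at most $\pi^2\ell/12<\lfloor\ell\rfloor$ integers. Give the root the height $\lfloor\ell\rfloor$.

For $v\in V$, let $I_v$ be the real interval spanned by its band. By Lemma 3.3(b), every vector of heights $h$ in the box $Q=\prod_{v\in V}I_v$ defines an $n$-point cloud $A_h\subset\mathbb R$ with the first point at 0. This cloud depends continuously on $h$. ∎

**Lemma 6.2** (properties of the template).

(a) The size of $V$ is $m=n-O(n/\log n)$. Exactly $\frac{j+1}{2j+1}m$ nodes are light.

(b) Every interval $I_v$ has length at least $\ell/(4(j+1)g(v)^2)$. Moreover, $\sum_{v\in V}g(v)^4=O(n)$ and $\prod_{v\in V}g(v)\le2^{O(n)}$.

(c) There is a group $\Gamma$ of at most $2^{O(n)}$ type-preserving permutations of $V$ with the following property. If $h,h'\in Q$ and $\mathrm{DD}(A_h,A_{h'})<1$, then some $\sigma\in\Gamma$ satisfies $|h(v)-h'(\sigma v)|<1$ for all $v\in V$.

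*Proof.* (a) We have $m=q(n_G-1)\ge n-n_G-n/n_G$. Every step of the construction adds $j+1$ light and $j$ heavy nodes.

(b) For large $n$, the number $x=\ell/(2(j+1)g^2)$ is at least 4 for all $g\le G$. Hence $\ell_g-1\ge x/2$.

The template contains at most $n/2^g$ copies of $T_g$, so at most $(2j+1)n/2^g$ nodes have generation $g$. This bounds the sum. The product is bounded because $\log g\le g^4$.

(c) Let $\Gamma$ be induced by the type-preserving automorphisms of the template. Since $T_G$ is binary and $q\le n/\log n$, we get $|\Gamma|\le q!\,2^m\le2^{O(n)}$.

Every value of the two ultrametrics is 0, or is $\lfloor\ell\rfloor$, or lies in the interval of a band. These sets are at least 1 apart. So a correspondence that changes all values by less than 1 keeps every value in its set.

As the value 0 is preserved, the correspondence is a bijection of leaves. It also preserves the type of the lowest common ancestor of any two leaves. Types strictly increase towards the root, so these ancestor types determine the leaf sets of all nodes. The bijection therefore induces the required $\sigma$. □

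**Theorem 6.3** (ambiguity at a given resolution). Fix $j\ge1$. For $n\ge2$, $L\ge\log n$ and $0\le\delta\le1$,
$$\mathrm{Amb}_\delta(\mathrm{MG}_j;n,L)=2^{\pm O(n)}\beta_j(n,L)^n ,$$
where the implied constant depends only on $j$. The lower bound is attained by integer clouds in $\mathbb R$ that share each of the diagrams $M_1,\dots,M_j$.

*Proof.* The upper bound is Theorem 5.3. For the lower bound we may assume that $n$ is large, because $\beta_j\le n$. Use the template with $\ell=\min\{L,n\}$, and set $\mu=\min\{\ell,n/\ell\}\ge1$. Then
$$\ell\mu\le n\quad\text{and}\quad(\ell^{j+1}\mu^j)^{1/(2j+1)}=\beta_j(n,L).$$

*Many dendrograms.* Allow a light node to take any integer height in its band. Allow a heavy node of generation $g$ to take only the first $\min\{\ell_g,\lceil\mu\rceil\}$ integers in its band.

By Lemma 6.2(b), a light node has $\Omega(\ell/g^2)$ choices and a heavy node has $\Omega(\mu/g^2)$ choices. By Lemma 6.2(a,b), the number of allowed vectors $h$ is at least
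$$2^{-O(n)}(\ell^{j+1}\mu^j)^{m/(2j+1)}\ge2^{-O(n)}\beta_j(n,L)^n .$$
The last step uses $\beta_j\le n$ and $n-m=O(n/\log n)$. By Lemma 6.2(c), one dendrogram arises from at most $|\Gamma|\le2^{O(n)}$ integer vectors.

*Few diagrams.* Any history of $A_h$ coincides with the template, except that the root splits into binary mergers of equal height. The $j$ latest mergers in a copy of $T_g$ are its heavy nodes of generation $g$. So, for $i\le j$, the list at the top of this copy contains nothing else. Hence every dot of $M_i$ has one of three forms.

- A dummy gives a dot $(0,d)$, which has at most $\ell+1$ possible positions.
- A light node of generation $g$ is discarded at a heavy node of generation $g$. This allows $O(\ell_g\mu)$ positions.
- A heavy node of generation $g$ is discarded in generation $g$ or $g+1$, or at the height $\lfloor\ell\rfloor$, or never. This also allows $O(\ell_g\mu)$ positions.

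Since $\sum_g\ell_g\le\ell$, the dots of all allowed clouds lie in one fixed set of $O(\ell\mu)=O(n)$ positions. There are only $\binom{O(n)}{(j+1)n}\le2^{O(n)}$ multisets of at most $(j+1)n$ dots on these positions. So the tuple $(M_1,\dots,M_j)$ takes at most $2^{O(n)}$ values.

By the pigeonhole principle, one value is shared by at least $2^{-O(n)}\beta_j(n,L)^n$ non-isomorphic dendrograms. Their merge scales are integers not exceeding $L$, so they are at least 1 apart. □

Theorem 6.3 and formula (1) give the exact ambiguity.

**Corollary 6.4** (dendrograms with one mergegram). For every fixed $j\ge1$,
$$\mathrm{Amb}(\mathrm{MG}_j;n)=(n!)^{\frac{j+1}{2j+1}}\,2^{\pm O(n)}.$$
In particular, the largest number of non-isomorphic dendrograms of $n$-point clouds with one mergegram is $(n!)^{2/3}2^{\pm O(n)}$. ∎

General position does not remove this ambiguity under noise. Take the clouds from Theorem 6.3 with $j=1$ and $L=n$. For any $\varepsilon>0$, move their points by at most $\varepsilon/2$ so that each cloud has distinct gaps.

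Each perturbed dendrogram is determined by its exact mergegram [9]. Yet by Theorem 4.4 and Lemma 3.3(a), these $(n!)^{2/3}2^{-O(n)}$ mergegrams are within $\varepsilon$ of each other, while the dendrograms stay at least $1-\varepsilon$ apart.

## 7 No continuous bounded summary beats the exponent one half

The pigeonhole argument above needs a bound on the number of dots, because large multiplicities can store a lot of information. This section replaces counting by topology and allows any finite number of dots.

**Definition 7.1** (continuous bounded summary). Let a summary $F$ be defined at least on all $n$-point subsets of $\mathbb R$. It is *continuous* if it is continuous on these clouds with respect to HD and BD. For $R\ge1$, it is *$R$-bounded* if all finite coordinates in $F(A)$ are at most $R$ times the height of $A$. ∎

The 0D persistence diagram, all $\mathrm{MG}_j$ and $\mathrm{MG}_*$ are continuous and 1-bounded. The definition requires no Lipschitz bound, and $F(A)$ may depend on more than the dendrogram of $A$.

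**Lemma 7.2** (finitely many coordinates for diagrams). Let $0<\delta\le1\le S$. On the diagrams whose finite coordinates lie in $[0,S]$, there is a continuous map $\Phi$ to $\mathbb R^K$ with $1\le K\le16S^2/\delta^2$ such that $\Phi(P)=\Phi(P')$ implies $\mathrm{BD}(P,P')\le\delta$.

*Proof.* Set $\tau=\delta/2$ and $k=\lceil S/\tau\rceil$. For $a=0,\dots,k$, define the tent $\lambda_a(x)=\max\{0,1-|x/\tau-a|\}$, with $\lambda_a(\infty)=0$. Let $\lambda_\infty$ be the indicator of $\infty$. These functions sum to 1 on $[0,S]\cup\{\infty\}$.

Consider all indices $z=(a,c)$ with $a\in\{0,\dots,k\}$, $c\in\{0,\dots,k,\infty\}$ and $c\ge a+3$. Their number is $K\le(k+1)^2\le16S^2/\delta^2$. Define
$$\varphi_z(b,d)=\lambda_a(b)\lambda_c(d),\qquad\Phi_z(P)=\sum_{x\in P}\varphi_z(x).$$
Each $\varphi_z$ vanishes when $d-b\le\tau$. The sum $\sum_z\varphi_z$ is at most 1, and it equals 1 when $d-b\ge4\tau$.

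If $\mathrm{BD}(P,P')=\eta<\tau/2$, the unmatched dots contribute nothing to $\Phi$. Hence $|\Phi_z(P)-\Phi_z(P')|\le2|P|\eta/\tau$, which proves continuity at $P$.

Now let $\Phi(P)=\Phi(P')$. For dots $x\in P$ and $y\in P'$, counted with multiplicity, set
$$\omega(x,y)=\sum_{z:\ \Phi_z(P)>0}\frac{\varphi_z(x)\varphi_z(y)}{\Phi_z(P)} .$$
The total weight at any dot $x$ of either diagram is $\sum_z\varphi_z(x)\le1$. So $\omega$ is a fractional matching in a bipartite graph. Such a fractional matching is a convex combination of ordinary matchings.

Take a matching that has a positive coefficient. It covers every dot of total weight 1, so its unmatched dots have $d-b<4\tau=2\delta$. For any two matched dots, some $\varphi_z$ is positive on both. Hence they are within $2\tau=\delta$ of each other. □

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, and let $\mathbb B^m$ be the closed Euclidean unit ball.

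**Theorem 7.3** (Gaussian waist inequality, [10] and [12, Theorem 1.1]). Let $1\le K\le m$. Every continuous map $f:\mathbb R^m\to\mathbb R^K$ has a fiber $Y=f^{-1}(t)$ such that $\gamma_m(Y+r\mathbb B^m)\ge\gamma_K(r\mathbb B^K)$ for all $r>0$. ∎

**Theorem 7.4** (lower bound for continuous bounded summaries). Let $F$ be a continuous $R$-bounded summary, let $0<\delta\le1$, and set
$$\ell=\min\Big\{L,\ \frac{\delta}{4R}\sqrt{\frac n{\log n}}\Big\}.$$
If $\ell\ge\log n$, then $\mathrm{Amb}_\delta(F;n,L)\ge2^{-O(n)}\ell^n$ with an absolute constant in $O(n)$. The bound is attained by clouds in $\mathbb R$.

*Proof.* We may assume that $n$ is large. Use the template of Definition 6.1 with $j=1$ and this $\ell$. All clouds $A_h$ have height at most $\ell\le L$. So Lemma 7.2 applies to their diagrams with $S=R\ell$ and gives $K\le n/\log n\le m$.

*A large fiber.* Rescale every side $I_v$ to identify the box $Q$ with $[0,1]^m$. Volumes and Euclidean distances below refer to this cube.

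Let $\Psi:\mathbb R^m\to(0,1)^m$ apply the Gaussian distribution function to every coordinate. This homeomorphism is 1-Lipschitz and sends $\gamma_m$ to the volume. Apply Theorem 7.3 to the continuous map $y\mapsto\Phi(F(A_{\Psi(y)}))$, and let $X=\Psi(Y)$. By Lemma 7.2, the diagrams $F(A_h)$ with $h\in X$ are within $\delta$ of each other.

Set
$$r=\max\Big\{\frac{\sqrt n}{\ell},\ \Big(\sum_{v\in V}|I_v|^{-2}\Big)^{1/2}\Big\}.$$
Lemma 6.2(b) gives $r=O(\sqrt n/\ell)$. The ball $r\mathbb B^K$ contains the cube $[-1/\ell,1/\ell]^K$. Also $\gamma_1([-x,x])\ge x/3$ for $0\le x\le1$. Hence
$$\mathrm{vol}(X+r\mathbb B^m)\ge\gamma_m(Y+r\mathbb B^m)\ge(3\ell)^{-K}.\tag{2}$$

*Many dendrograms in the fiber.* Choose a maximal subset $W\subset X$ whose clouds are at least 1 apart in DD. Then $|W|\le\mathrm{Amb}_\delta(F;n,L)$.

Every $h\in X$ satisfies $\mathrm{DD}(A_h,A_{h'})<1$ for some $h'\in W$. By Lemma 6.2(c), the point $h$ lies within the Euclidean distance $r$ of $h'\circ\sigma$ for some $\sigma\in\Gamma$. So $X+r\mathbb B^m$ is covered by $|W|\,|\Gamma|$ balls of radius $2r$.

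Each of these balls has volume at most $(2\pi e/m)^{m/2}(2r)^m\le2^{O(n)}\ell^{-m}$. Comparing with (2), we get
$$|W|\ge2^{-O(n)}\ell^{\,m-K}\ge2^{-O(n)}\ell^n,$$
because $n-m+K=O(n/\log n)$ and $\ell\le n$. □

**Corollary 7.5** (the optimal exponent). Fix $R\ge1$ and $0<\delta\le1$, and let $L\ge\sqrt n$. The minimum of $\mathrm{Amb}_\delta(F;n,L)$ over all continuous $R$-bounded summaries $F$ lies between
$$2^{-O(n)}(n/\log n)^{n/2}\quad\text{and}\quad2^{O(n)}(n\log n)^{n/2},$$
where the constants depend only on $R$ and $\delta$. Both bounds are $(n!)^{1/2+o(1)}$, and the stable diagram $\mathrm{MG}_*$ satisfies the upper bound.

*Proof.* For large $n$, combine Theorems 4.4, 5.3 and 7.4. For bounded $n$, the lower bound is trivial. □

**Example 7.6** (boundedness cannot be dropped). This example uses the distance embedding that Bubenik and Wagner [2] apply to persistence diagrams. For given $n$ and $L$, choose finitely many clouds $C_1,\dots,C_k$ that form a $\frac14$-net in DD among the $n$-point clouds of height at most $L$. Let $F(A)$ consist of the dots
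$$\big(3Li+\min\{L,\mathrm{DD}(A,C_i)\},\ \infty\big),\qquad i=1,\dots,k.$$
This summary is stable. If $A,B$ have height at most $L$ and $\mathrm{DD}(A,B)\ge1$, a net cloud closest to $A$ shows that $\mathrm{BD}(F(A),F(B))\ge\frac12$. So $\mathrm{Amb}_\delta(F;n,L)=1$ for $\delta<\frac12$. The price is that the dots lie far above all merge scales.

## 8 Conclusions and remaining questions

Measured by the exponent of $n!$ in the worst-case ambiguity, the mergegram improves 0D persistence from $1$ to $2/3$. Its stable extensions of linear size have the exponents $3/5, 4/7,\dots$, and one stable extension of near-linear size reaches $1/2$. At a fixed positive tolerance and a resolution $L\ge\sqrt n$, no continuous bounded planar summary goes below $1/2$.

These bounds concern the worst case and do not describe typical random clouds. Theorem 7.4 produces close diagrams, whereas Theorem 6.3 produces equal ones. Two questions remain open here: whether a stable bounded summary with only $O(n)$ dots can reach the exponent $1/2$, and which power of $\log n$ is correct in Corollary 7.5.

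## References

1. D. Beers, J. Leygonie. The fiber of persistent homology for trees. arXiv:2303.16176.
2. P. Bubenik, A. Wagner. Embeddings of persistence diagrams into Hilbert spaces. *J. Applied and Computational Topology* 4, 2020.
3. G. Carlsson, F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *J. Machine Learning Research* 11, 2010.
4. D. Cohen-Steiner, H. Edelsbrunner, D. Morozov. Vines and vineyards by updating persistence in linear time. *Proceedings of SoCG*, 2006.
5. J. Curry. The fiber of the persistence map for functions on the interval. arXiv:1706.06059.
6. J. Curry, J. DeSha, A. Garin, K. Hess, L. Kanari, B. Mallery. From trees to barcodes and back again II: combinatorial and probabilistic aspects of a topological inverse problem. arXiv:2107.11212.
7. P. Dłotko, J. F. Senge, A. Stefanou. Combinatorial topological models for phylogenetic networks and the mergegram invariant. arXiv:2305.04860.
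8. Y. Elkin, V. Kurlin. The mergegram of a dendrogram and its stability. *Proceedings of MFCS*, LIPIcs 170, 32:1–32:13, 2020. arXiv:2007.11278.
9. Y. Elkin, V. Kurlin. Isometry invariant shape recognition of projectively perturbed point clouds by the mergegram extending 0D persistence. arXiv:2111.04617.
10. M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13, 2003.
11. L. Kanari, A. Garin, K. Hess. From trees to barcodes and back again: theoretical and statistical perspectives. *Algorithms* 13, 2020.
12. B. Klartag. Convex geometry and waist inequalities. *Geometric and Functional Analysis* 27, 2017. arXiv:1608.04121.
13. J. Leygonie, U. Tillmann. The fiber of persistent homology for simplicial complexes. arXiv:2104.01372.
14. K. Lui, G. W. Ding, R. Huang, R. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. *Proceedings of NeurIPS*, 2018.
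15. J. Perea, E. Munch, F. Khasawneh. Approximating continuous functions on persistence diagrams using template functions. *Foundations of Computational Mathematics* 23, 2023.
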